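\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\newcommand{\tX}{\widetilde X}
\newcommand{\hU}{\widehat U}

\begin{document}

\title{Exact breakdown points of convex clustering:\\ Can the fusion penalty resist outliers and still cluster?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convex clustering with the Huber loss and uniform weights is known to have breakdown point one half when the fusion penalty is large. We compute the breakdown point exactly, for every weight graph and all tuning parameters, and show that under the known condition the estimator always returns a single cluster. We then let each entry of the data matrix be contaminated independently, with an adversarial value. For large matrices and weights with equal degrees, the estimator breaks down sharply at the contamination rate $\min\{1/2,\gamma^2/(2+\gamma^2)\}$, where $\gamma$ is a normalized penalty level. Our bounds hold uniformly over data-driven weights that stay above a vanishing floor. As a consequence, suitable weights give bounded estimates for all data, and exact recovery of well-separated clusters, at any contamination rate below one half, even though every observation is contaminated. The constant one half is optimal.
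\end{abstract}
\textbf{Keywords:} Breakdown point, entry-wise contamination, exact recovery, fusion penalty, graph cuts.

\section{Introduction}

Clustering divides $n$ observations with $p$ features into groups of similar observations. Convex clustering does so by giving each observation its own centroid and fusing the centroids through a weighted penalty on their differences \citep{pelckmans,hocking,lindsten}. The criterion is convex, so the result does not depend on an initial guess.

With the squared error loss, one outlier can move a centroid arbitrarily far. \citet{source} therefore used the Huber loss with cutoff $\tau$. Their main theorem states that, for uniform weights and a penalty level $\lambda$ with
\begin{equation}\label{eq:old}
\tau\sqrt p<\lambda\lfloor n/2\rfloor ,
\end{equation}
the breakdown point lies between $1/2$ and $\lceil n/2\rceil/n$. They conjectured that penalties on general graphs also enhance resistance. The theorem does not cover smaller penalties or other weights. It is also silent when outlying entries are spread over most of the rows, as happens in many of their experiments.

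We improve this theorem in three ways. First, we give an exact formula for the breakdown point, valid for every weight graph and every $(\lambda,\tau)$. This settles the conjecture for weighted fusion penalties. We also show that \eqref{eq:old} forces all observations into one cluster, whatever the data. Second, we find the sharp breakdown threshold when the outlying entries have random positions and adversarial values. This threshold depends on the degrees of the graph, whereas the row-wise breakdown point depends on its cuts. Weak links between clusters are therefore harmless. Third, we use this to obtain an estimator that tolerates any fraction of outlying entries below one half and recovers the label of every observation.

\paragraph{Related work}
To our knowledge, the theorem of \citet{source} is the best available breakdown result for convex clustering. Other robust variants were proposed by \citet{wang} and \citet{de}. For the squared error loss, \citet{panahi} and \citet{sty} proved exact recovery, and \citet{rosen} bounded the error on general graphs under sub-Gaussian noise. The independent entry-wise contamination model is due to \citet{alqallaf}; see \citet{raymaekers} for a review.

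Several of our tools are known. Lemma~\ref{lem:margin} adapts the breakdown criterion for $\ell_1$ and $M$-regression with a fixed design \citep{he,mizera,flores}. Level sets are a standard device for total variation with an $\ell_1$ loss \citep{chan}. \citet{benameur} characterized complete fusion of scalar variables on a graph by cuts, and the first equivalence in Theorem~\ref{thm:collapse} is a version of their condition. The fusion step in Theorem~\ref{thm:recovery} uses the pairwise-difference argument of \citet{panahi} and \citet{sty}.

\section{Resistant Convex Clustering}

Let $X\in\mathbb R^{n\times p}$, $n\ge2$, have rows $X_i$. Let $w_{ii'}=w_{i'i}\ge0$ be weights with $w_{ii}=0$, and let $\lambda,\tau>0$. The estimator $\hU$ minimizes
\begin{equation}\label{eq:obj}
\cL(U,X)=\sum_{i,j}\ell_\tau(X_{ij}-U_{ij})+\lambda P_w(U),
\qquad P_w(U)=\sum_{i<i'}w_{ii'}\|U_i-U_{i'}\|_2 .
\end{equation}
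Here $\ell_\tau(x)=x^2/2$ for $|x|\le\tau$, and $\ell_\tau(x)=\tau|x|-\tau^2/2$ otherwise. The minimizers form a nonempty compact set. Observations $i$ and $i'$ share a cluster when $\hU_i=\hU_{i'}$. The weights are either \emph{fixed} or \emph{data-driven}. Data-driven weights are computed from the observed, possibly contaminated, matrix. \emph{Uniform} weights are $w_{ii'}=1$ for $i\ne i'$.

We write $\|\cdot\|_1$ for the sum of absolute entries. For $A\subseteq[n]=\{1,\dots,n\}$, put
\[
\kappa=\frac{\lambda}{\tau\sqrt p},\qquad
\cut(A)=\sum_{i\in A,\ i'\notin A}w_{ii'},\qquad
d_i=\sum_{i'}w_{ii'} .
\]
The minimum and the average of the degrees $d_i$ are $d_{\min}$ and $\bar d$. For uniform weights, our results read as follows.

\begin{theorem}[Informal Statement]
Let $n$ and $p$ be large and let $\gamma=\kappa n$. The estimator breaks down at a fraction $\min\{1/2,(1-1/\gamma)_+\}$ of outlying rows, and at a fraction $\min\{1/2,\gamma^2/(2+\gamma^2)\}$ of randomly placed outlying entries. It returns one cluster for all data exactly when $\gamma>2$.
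\end{theorem}

Condition \eqref{eq:old} corresponds to $\gamma>2$. The entry-wise threshold already equals one half at $\gamma=\sqrt2$.

\section{Breakdown Point Analysis}

A \emph{pattern} is a matrix $S\in\{0,1\}^{n\times p}$ whose ones mark the contaminated entries. Let $\cP_S(X)$ be the set of matrices that agree with $X$ wherever $S_{ij}=0$.

\begin{definition}
The estimator \emph{resists} $S$ if the minimizers of $\cL(\cdot,\tX)$, over all $\tX\in\cP_S(X)$, form a bounded set. Otherwise it \emph{breaks down} on $S$. The breakdown point $\eps^*(\hU,X)$ is the least $m/n$ such that it breaks down on a pattern of $m$ full rows.
\end{definition}

This is the replacement breakdown point of \citet{donoho}, with all minimizers counted. Our analysis is based on the \emph{margin}
\[
\Gamma_w(S)=\min_{\Theta\ge0,\ \|\Theta\|_1=1}G(\Theta),\qquad
G(\Theta)=\frac\lambda\tau P_w(\Theta)+\sum_{i,j}(1-2S_{ij})\Theta_{ij},
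\]
where $\Theta\ge0$ is meant entry-wise. The function $G$ is positively homogeneous. Let $X^M\in\cP_S(X)$ have all its contaminated entries equal to $M$. The next lemma is proved in Appendix~\ref{app:margin}.

\begin{lemma}\label{lem:margin}
(a) If $\Gamma_w(S)>0$, then every minimizer for every $\tX\in\cP_S(X)$ satisfies
\[
\|\hU\|_1\le\big(2\|X\|_1+np\tau/2\big)/\Gamma_w(S).
\]
(b) If $\Gamma_w(S)\le0$, then some minimizer for $X^M$ has an entry of at least $M-\tau$. If $\Gamma_w(S)<0$, then every minimizer does.
\end{lemma}

For fixed weights, the estimator thus resists $S$ if and only if $\Gamma_w(S)>0$. The choice among minimizers can matter only when the margin is zero. Our first main result is the following.

\begin{theorem}\label{thm:row}
For all fixed weights, all $\lambda,\tau>0$ and all $X$, we have $\eps^*(\hU,X)=m^*/n$, where
\begin{equation}\label{eq:mstar}
m^*=\min\left\{\left\lceil\frac{|A|+\kappa\cut(A)}2\right\rceil:\ \emptyset\ne A\subseteq[n],\ \kappa\cut(A)\le|A|\right\}.
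\end{equation}
Moreover, the estimator resists every pattern with fewer than $m^*$ ones in each column. For uniform weights,
\begin{equation}\label{eq:uniform}
m^*=\min\Big\{\lceil n/2\rceil,\ \max\big(1,\lceil n-\tau\sqrt p/\lambda\rceil\big)\Big\}.
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:row}]
The set $A=[n]$ is admissible in \eqref{eq:mstar}, so $1\le m^*\le\lceil n/2\rceil$. For an integer $m$, the definition of $m^*$ gives
\begin{equation}\label{eq:equiv}
m<m^*\iff |A|+\kappa\cut(A)>2\min(|A|,m)\ \text{ for all nonempty }A .
\end{equation}
For a real matrix $\Theta$, let $A_{jt}=\{i:\Theta_{ij}>t\}$. The difference $|\Theta_{ij}-\Theta_{i'j}|$ is the length of the set of $t$ for which $A_{jt}$ contains exactly one of $i,i'$. Since $\|z\|_2\ge\|z\|_1/\sqrt p$, we get
\begin{equation}\label{eq:coarea}
\frac\lambda\tau P_w(\Theta)\ge\kappa\sum_j\int_{-\infty}^\infty\cut(A_{jt})\,dt .
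\end{equation}
With $I_j=\{i:S_{ij}=1\}$, it follows for $\Theta\ge0$ that
\begin{equation}\label{eq:levels}
G(\Theta)\ge\sum_j\int_0^\infty\big\{|A_{jt}|+\kappa\cut(A_{jt})-2|A_{jt}\cap I_j|\big\}\,dt .
\end{equation}
Suppose $|I_j|<m^*$ for all $j$. By \eqref{eq:equiv}, the integrand is positive when $A_{jt}$ is nonempty, and it is zero otherwise. So $G(\Theta)>0$ for all nonzero $\Theta\ge0$, and the estimator resists $S$.

Conversely, \eqref{eq:equiv} gives a nonempty $A$ with $|A|+\kappa\cut(A)\le2\min(|A|,m^*)$. Contaminate a set $I$ of $m^*$ rows with $|A\cap I|=\min(|A|,m^*)$. Let $\Theta$ be one on the rows in $A$ and zero elsewhere. Then
\[
G(\Theta)=p\big\{|A|+\kappa\cut(A)-2|A\cap I|\big\}\le0,
\]
so the estimator breaks down.

For uniform weights and $1\le m\le n$, the condition in \eqref{eq:equiv} reads $a+\kappa a(n-a)-2\min(a,m)>0$ for $a=1,\dots,n$. For $a\le m$ this means $\kappa(n-a)>1$, which is most restrictive at $a=m$. On $[m,n]$ the expression is concave in $a$, so only the endpoints matter. Hence $m<m^*$ if and only if $\kappa(n-m)>1$ and $2m<n$. This gives \eqref{eq:uniform}.
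\end{proof}

Under \eqref{eq:old}, formula \eqref{eq:uniform} gives $m^*=\lceil n/2\rceil$, which is the theorem of \citet{source}. On any graph, \eqref{eq:mstar} gives $m^*=\lceil n_0/2\rceil$ for all large $\lambda$, where $n_0$ is the size of the smallest connected component. So every connected graph reaches one half. The next result, proved in Appendix~\ref{app:collapse}, shows what this costs.

\begin{theorem}\label{thm:collapse}
For fixed weights, the following are equivalent:
\begin{enumerate}
\item[(i)] for every data matrix, every minimizer has identical rows;
\item[(ii)] $\kappa\cut(A)>|A|$ whenever $1\le|A|\le n/2$.
\end{enumerate}
Both hold for uniform weights under \eqref{eq:old}. For odd $n$, both are equivalent to $\eps^*\ge1/2$. For even $n\ge6$, if $\eps^*\ge1/2$, then both hold once $\lambda$ is multiplied by $n/(n-4)$.
\end{theorem}

In practice the weights are usually built from nearest neighbors or a Gaussian kernel \citep{chi}, so the outliers also alter the graph. The breakdown point can still be found exactly; the proof is in Appendix~\ref{app:knn}.

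\begin{proposition}\label{prop:knn}
Let $n\ge2k+2$. Let $w_{ii'}=1$ if one of $\tX_i,\tX_{i'}$ is among the $k$ Euclidean nearest neighbors of the other, and $w_{ii'}=0$ otherwise. Then, for every $X$,
\[
\eps^*(\hU,X)=\max\big(1,\lceil k+1-1/\kappa\rceil\big)/n .
\]
If instead $w_{ii'}\le\exp(-\phi\|\tX_i-\tX_{i'}\|_2^2)$ for a fixed $\phi>0$, then $\eps^*(\hU,X)=1/n$.
\end{proposition}

\section{Entry-wise Breakdown Point Analysis}

We now let the $S_{ij}$ be independent Bernoulli variables with a fixed mean $\eps\in(0,1)$. The contaminated values remain arbitrary and may depend on $X$ and $S$. Limits are taken as
\begin{equation}\label{eq:regime}
n,p\to\infty,\qquad \log(np)=o(\min(n,p)).
\end{equation}
With probability tending to one, every row is then contaminated, so no row-wise result applies. Let $\cW_\eta$ be the set of weights with $\eta\le w_{ii'}\le1$ for $i\ne i'$, and define
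\[
\eps_c(\gamma)=\min\left\{\frac12,\ \frac{\gamma^2}{2+\gamma^2}\right\}.
\]

\begin{theorem}\label{thm:entry}
Fix $\gamma>0$. Assume \eqref{eq:regime}, and let $\eta\in(0,1]$ satisfy $\eta\sqrt{\min(n,p)}\to\infty$. With probability tending to one, the following hold simultaneously for all $w\in\cW_\eta$ and all $\lambda,\tau>0$.
\begin{enumerate}
\item[(a)] If $\eps<\eps_c(\gamma)$ and $\kappa d_{\min}\ge\gamma$, then $\Gamma_w(S)\ge c$, where $c>0$ depends only on $\eps$ and $\gamma$.
\item[(b)] If $\eps>\eps_c(\gamma)$ and $\kappa\bar d\le\gamma$, then $\Gamma_w(S)<0$. The same holds if $\eps>\min(1/2,\gamma^2)$ and $\kappa d_{\min}\le\gamma$.
\end{enumerate}
Hence, for every $X$, the estimator resists $S$ if its fixed or data-driven weights always satisfy the hypotheses of (a), and breaks down on $S$ if they always satisfy those of (b).
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:entry}]
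The last assertion follows by applying Lemma~\ref{lem:margin} to each contaminated matrix with its own weights. We prove (a) here and (b) in Appendix~\ref{app:upper}.

Put $\xi_{ij}=S_{ij}-\eps$ and $v=\eps(1-\eps)$. There is a deterministic $\delta\to0$ such that, with probability tending to one,
\begin{align}
&\text{all row and column averages of $\xi$ lie in }[-\delta,\delta],\label{eq:e1}\\
&\big|\langle\xi_i,\xi_{i'}\rangle-vp\,1\{i=i'\}\big|\le\delta vp\quad\text{for all }i,i',\label{eq:e2}\\
&\|\xi\|_{\rm op}\le\delta\eta\sqrt{np}.\label{eq:e3}
\end{align}
Indeed, by Hoeffding's inequality, \eqref{eq:e1} or \eqref{eq:e2} fails with probability at most $2ne^{-2p\delta^2}+2pe^{-2n\delta^2}+2n^2e^{-p\delta^2v^2/2}$. Also, an $n\times p$ matrix with independent centered entries in $[-1,1]$ has operator norm at most $C(\sqrt n+\sqrt p)$ with probability at least $1-2e^{-(n+p)}$, for an absolute constant $C$ \citep[Theorem 4.4.5]{vershynin}. Since $\sqrt n+\sqrt p=o(\eta\sqrt{np})$, any $\delta$ that tends to zero slowly enough will do. The rest of the proof is deterministic.

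Let $w\in\cW_\eta$, and let $\bar S$ be the average of the rows of $S$. We construct a vector-valued flow on the graph with net outflow $S_i-\bar S$ at vertex $i$. Define
\[
R_i=\sum_{i'}\frac{w_{ii'}}{d_{i'}}\,\xi_{i'},\qquad
H_{ii'}=w_{ii'}\left(\frac{\xi_i}{d_i}-\frac{\xi_{i'}}{d_{i'}}\right)+\frac{R_i-R_{i'}}n .
\]
The first term of $H$ has outflow $\xi_i-R_i$. Some coordinates of $R_i$ can be large when $w$ depends on $S$, and the second term removes this error. We have $H_{ii'}=-H_{i'i}$ and $\sum_iR_i=\sum_i\xi_i$, so
\begin{equation}\label{eq:div}
\sum_{i'}H_{ii'}=\xi_i-\frac1n\sum_{i'}\xi_{i'}=S_i-\bar S .
\end{equation}
By \eqref{eq:e2} and \eqref{eq:e3},
\[
\left\|\frac{\xi_i}{d_i}-\frac{\xi_{i'}}{d_{i'}}\right\|_2^2\le\frac{2vp(1+2\delta)}{d_{\min}^2},\qquad
\|R_i\|_2\le\|\xi\|_{\rm op}\frac{\sqrt n}{d_{\min}}\le\frac{\delta\eta n\sqrt p}{d_{\min}} .
\]
Since $\eta\le w_{ii'}$ for $i\neq i'$, these bounds give
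\begin{equation}\label{eq:cap}
\|H_{ii'}\|_2\le w_{ii'}\frac{\omega\sqrt p}{d_{\min}},\qquad
\omega=\sqrt{2v(1+2\delta)}+2\delta .
\end{equation}
By \eqref{eq:div}, \eqref{eq:cap} and $\kappa d_{\min}\ge\gamma$, every $\Theta$ satisfies
\[
\sum_i\langle S_i-\bar S,\Theta_i\rangle
=\sum_{i<i'}\langle H_{ii'},\Theta_i-\Theta_{i'}\rangle
\le\frac{\omega\sqrt p}{d_{\min}}P_w(\Theta)
\le\frac\omega\gamma\cdot\frac\lambda\tau P_w(\Theta).
\]
Take $t=\min(2,\gamma/\omega)$. For $\Theta\ge0$, the last display and \eqref{eq:e1} yield
\[
G(\Theta)\ge\sum_{i,j}\big\{1-t\bar S_j-(2-t)S_{ij}\big\}\Theta_{ij}
\ge\big\{t(1-\eps-\delta)-1\big\}\|\Theta\|_1 .
\]
As $\omega\to\sqrt{2v}$, the last factor in braces converges to
\[
\min\left\{1-2\eps,\ \gamma\sqrt{\frac{1-\eps}{2\eps}}-1\right\}.
\]
This limit is positive exactly when $\eps<\eps_c(\gamma)$. We take $c$ to be half of it.
\end{proof}

If $\kappa d_{\min}$ and $\kappa\bar d$ both tend to $\gamma$, as they do for uniform weights with $\kappa n\to\gamma$, then $\eps_c(\gamma)$ is a sharp threshold. For unequal degrees, $\kappa d_{\min}$ determines the threshold within a factor $5/2$. The threshold is exactly one half whenever $\kappa d_{\min}\ge\sqrt2$.

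The floor $\eta$ cannot be lowered to $o(p^{-1/2})$. To see this, let $w_{ii'}=1$ if $S_{i1}=S_{i'1}$ and $w_{ii'}=\eta$ otherwise. The degrees are of order $n$, so $\kappa d_{\min}\ge\gamma$ holds with $\kappa=O(1/n)$. Let $\Theta$ agree with $S$ in the first column and vanish elsewhere, and put $N=\|\Theta\|_1$. Then $G(\Theta)=N\{\kappa\sqrt p\,\eta(n-N)-1\}$, which is eventually negative.

\section{Cluster Recovery}

Theorem~\ref{thm:collapse} shows that a bounded estimate need not be a useful one, so we now study the labels. Suppose $[n]$ is partitioned into $K\ge2$ clusters $C_a$, with sizes $n_a$, smallest size $n_{\min}$ and centroids $\mu_a$. For $\beta\le1/2$ and $q\in(0,1]$, call $X$ \emph{$(\beta,q)$-clustered} if
\begin{itemize}
\item $|X_{ij}-\mu_{aj}|\le\beta\tau$ for all $a$, all $i\in C_a$ and all $j$;
\item any two centroids differ by at least $3\tau$ in at least $qp$ coordinates.
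\end{itemize}
In the random model, the first condition also accommodates unbounded i.i.d.\ noise independent of $S$. Entries whose noise exceeds $\beta\tau$ in size are added to $S$, which raises $\eps$ by at most the probability of that event.

We say that \emph{recovery is exact} if, for every $\tX\in\cP_S(X)$, every minimizer has the clusters $C_1,\dots,C_K$. This includes the labels of the contaminated rows. The next theorem is proved in Appendix~\ref{app:recovery}.

\begin{theorem}\label{thm:recovery}
Let $X$ be $(\beta,q)$-clustered, and let the weights be $1$ within clusters and $\eta\in[0,1]$ between clusters. Suppose each column of $S$ has at most $\bar\eps n_a$ ones in each $C_a$. Suppose also that, for any two rows, at most $sp$ columns have a one in either row. Put $b_2=1$ and $b_K=\sqrt2$ for $K\ge3$. Recovery is exact if
\begin{equation}\label{eq:rec}
2\sqrt{\beta^2+s}<\kappa n_{\min}
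\qquad\text{and}\qquad
b_K\,\kappa\eta\,(n-n_{\min})<(1-2\bar\eps)\sqrt q .
\end{equation}
\end{theorem}

For example, take uniform weights and $\kappa n=8/5$, a value excluded by \eqref{eq:old}. The row-wise breakdown point is $\lceil3n/8\rceil/n$, and the entry-wise threshold is one half. Suppose there are two clusters of equal size, with $\beta=0.07$ and $q=1$. By Hoeffding's inequality, we may take $\bar\eps=\eps+o(1)$ and $s=2\eps-\eps^2+o(1)$. Then \eqref{eq:rec} holds for $\eps\le0.08$. So the same estimator labels every observation correctly, with probability tending to one, when $8\%$ of the entries are arbitrary.

\section{Implementation}

Data-driven weights extend exact recovery to any fixed number of clusters and to every rate below one half. Algorithm~\ref{alg} builds them from the medians of small subsets of rows. Drawing candidate centers from small subsets is a familiar device in $k$-means approximation \citep{kumar}. We use the metric
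\[
\rho(x,y)=\frac1p\sum_j\min\big(|x_j-y_j|/\tau,\,1\big),
\]
and write $c_T$ for the coordinate-wise median of the observed rows indexed by $T$.

\begin{algorithm}[H]
\caption{Weights for entry-wise contamination.}\label{alg}
\begin{enumerate}
\item Input $\tX$, $\tau$, $\alpha\in(0,1/2]$, $q\in(0,1]$ and $\eps_0\in(0,1/2)$. Set $\beta=(1-2\eps_0)q/25$ and $\eta=\min(n,p)^{-1/4}$. Let $r$ be the least odd integer with $\Pr\{\mathrm{Bin}(r,\eps_0)>r/2\}\le\beta/2$.
\item Call a set of $r\lceil1/\alpha\rceil$ rows \emph{coherent} if $\rho(c_T,c_{T'})\le4\beta$ for all its $r$-subsets $T,T'$. The \emph{candidates} are the medians of the $r$-subsets of coherent sets.
\item Let $c(i)$ be a candidate nearest to $\tX_i$ in $\rho$. For $i\ne i'$, set $w_{ii'}=1$ if $\rho(c(i),c(i'))\le12\beta$, and $w_{ii'}=\eta$ otherwise.
\item If there is no candidate, or if $d_{\min}<\alpha n-1$, use uniform weights instead.
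\end{enumerate}
\end{algorithm}

For fixed $\alpha,q,\eps_0$, the running time is polynomial in $n$ and $p$, although the exponent is large. Problem \eqref{eq:obj} can then be solved by the algorithm of \citet{source}. Our last result is proved in Appendix~\ref{app:half}.

\begin{theorem}\label{thm:half}
Fix $\alpha,q,\eps_0$, use the weights of Algorithm~\ref{alg}, and take $\lambda=3\tau\sqrt p/(\alpha n)$. Assume \eqref{eq:regime}.
\begin{enumerate}
\item[(a)] If $\eps<1/2$, then with probability tending to one the estimator resists $S$ for every $X$.
\item[(b)] Let $\eps\le\eps_0$, and let $X$ be nonrandom and $(\beta,q)$-clustered, with $\beta$ as in Algorithm~\ref{alg} and $n_{\min}\ge\alpha n$. Then recovery is exact with probability tending to one.
\item[(c)] If $\eps\ge1/2$, then, even for two noiseless clusters, the contaminated values can be chosen so that the law of $\tX$ does not depend on the partition. Thus no method can recover it.
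\end{enumerate}
\end{theorem}

As in other recovery results for weighted convex clustering, the weights in (b) carry the cluster information. The floor $\eta$ is large enough to keep the estimate bounded on arbitrary data, and small enough to leave the clusters apart.

\section{Conclusions}

We have determined the breakdown point of Huber convex clustering for all fixed weights and for nearest-neighbor weights. With fixed weights, resisting half of the rows is essentially the same as merging all clusters. Resistance to randomly placed entries requires only large degrees and a small floor, and it is compatible with exact recovery up to the optimal rate of one half. The entry-wise threshold is asymptotic and uses the randomness of the positions. Its exact value for sparse graphs, and for unequal degrees at small penalties, remains open. It would also be useful to find a faster weight rule with the guarantee of Theorem~\ref{thm:half}.

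\begin{thebibliography}{}

\bibitem[Alqallaf et~al., 2009]{alqallaf}
Alqallaf, F., Van Aelst, S., Yohai, V.~J., and Zamar, R.~H. (2009). Propagation of outliers in multivariate data. {\em The Annals of Statistics}, 37:311--331.

\bibitem[Ben-Ameur et~al., 2013]{benameur}
Ben-Ameur, W., Bianchi, P., and Jakubowicz, J. (2013). Robust consensus in distributed networks using total variation. arXiv:1309.7264.

\bibitem[Chan and Esedoglu, 2005]{chan}
Chan, T.~F. and Esedoglu, S. (2005). Aspects of total variation regularized $L^1$ function approximation. {\em SIAM Journal on Applied Mathematics}, 65:1817--1837.

\bibitem[Chi and Lange, 2015]{chi}
Chi, E.~C. and Lange, K. (2015). Splitting methods for convex clustering. {\em Journal of Computational and Graphical Statistics}, 24:994--1013.

\bibitem[De et~al., 2025]{de}
De, S., Chowdhury, K., Mandal, B., Ghosh, S., Das, S., Paul, D., and Chakraborty, S. (2025). Convex clustering redefined: Robust learning with the median of means estimator. arXiv:2511.14784.

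\bibitem[Donoho and Huber, 1983]{donoho}
Donoho, D.~L. and Huber, P.~J. (1983). The notion of breakdown point. In {\em A Festschrift for Erich L. Lehmann}, pages 157--184. Wadsworth.

\bibitem[Flores and Brice\~no-Arias, 2013]{flores}
Flores, S. and Brice\~no-Arias, L.~M. (2013). Regularization of $\ell_1$ minimization for dealing with outliers and noise in statistics and signal recovery. arXiv:1310.7637.

\bibitem[He et~al., 1990]{he}
He, X., Jure\v{c}kov\'a, J., Koenker, R., and Portnoy, S. (1990). Tail behavior of regression estimators and their breakdown points. {\em Econometrica}, 58:1195--1214.

\bibitem[Hocking et~al., 2011]{hocking}
Hocking, T.~D., Joulin, A., Bach, F., and Vert, J.-P. (2011). Clusterpath: An algorithm for clustering using convex fusion penalties. In {\em International Conference on Machine Learning}.

\bibitem[Kumar et~al., 2004]{kumar}
Kumar, A., Sabharwal, Y., and Sen, S. (2004). A simple linear time $(1+\epsilon)$-approximation algorithm for $k$-means clustering in any dimensions. In {\em IEEE Symposium on Foundations of Computer Science}.

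\bibitem[Lindsten et~al., 2011]{lindsten}
Lindsten, F., Ohlsson, H., and Ljung, L. (2011). Clustering using sum-of-norms regularization: With application to particle filter output computation. In {\em IEEE Statistical Signal Processing Workshop}, pages 201--204.

\bibitem[Mizera and M\"uller, 1999]{mizera}
Mizera, I. and M\"uller, C.~H. (1999). Breakdown points and variation exponents of robust $M$-estimators in linear models. {\em The Annals of Statistics}, 27:1164--1177.

\bibitem[Panahi et~al., 2017]{panahi}
Panahi, A., Dubhashi, D., Johansson, F.~D., and Bhattacharyya, C. (2017). Clustering by sum of norms: Stochastic incremental algorithm, convergence and cluster recovery. In {\em International Conference on Machine Learning}, pages 2769--2777.

\bibitem[Pelckmans et~al., 2005]{pelckmans}
Pelckmans, K., De~Brabanter, J., Suykens, J., and De~Moor, B. (2005). Convex clustering shrinkage. In {\em PASCAL Workshop on Statistics and Optimization of Clustering}.

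\bibitem[Raymaekers and Rousseeuw, 2023]{raymaekers}
Raymaekers, J. and Rousseeuw, P.~J. (2023). Challenges of cellwise outliers. arXiv:2302.02156.

\bibitem[Rosen and Xu, 2026]{rosen}
Rosen, S. and Xu, J. (2026). Affinity graph connectivity in convex clustering. arXiv:2605.24673.

\bibitem[Sun et~al., 2021]{sty}
Sun, D., Toh, K.-C., and Yuan, Y. (2021). Convex clustering: Model, theoretical guarantee and efficient algorithm. {\em Journal of Machine Learning Research}, 22.

\bibitem[Sun et~al., 2025]{source}
Sun, Q., Zhang, A.~G., Liu, C., and Tan, K.~M. (2025). Resistant convex clustering: How does the fusion penalty enhance resistance? {\em Electronic Journal of Statistics}, 19. arXiv:1906.09581.

\bibitem[Vershynin, 2018]{vershynin}
Vershynin, R. (2018). {\em High-Dimensional Probability}. Cambridge University Press.

\bibitem[Wang et~al., 2016]{wang}
Wang, Q., Gong, P., Chang, S., Huang, T.~S., and Zhou, J. (2016). Robust convex clustering analysis. In {\em IEEE International Conference on Data Mining}.

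\end{thebibliography}

\newpage
\appendix
\renewcommand{\thesection}{S.\arabic{section}}
\noindent{\bf\LARGE Appendix}

\paragraph{The Huber loss.} The derivative $\psi=\ell_\tau'$ is $1$-Lipschitz and bounded by $\tau$, and $\psi(x)=\tau\operatorname{sign}(x)$ for $|x|\ge\tau$. We apply $\psi$ to vectors coordinate-wise. We also use $\tau|x|-\tau^2/2\le\ell_\tau(x)\le\tau|x|$.

\section{Proof of Lemma \ref{lem:margin}}\label{app:margin}

(a) The difference $\ell_\tau(\tX_{ij}-u)-\ell_\tau(\tX_{ij})$ is always at least $-\tau|u|$. If $S_{ij}=0$, it is at least $\tau|u|-2\tau|X_{ij}|-\tau^2/2$. Let $|\hU|$ be the matrix of absolute entries of $\hU$. Since $P_w(\hU)\ge P_w(|\hU|)$,
\[
0\ge\cL(\hU,\tX)-\cL(0,\tX)\ge\tau G(|\hU|)-2\tau\|X\|_1-np\tau^2/2 .
\]
The claim follows from $G(|\hU|)\ge\Gamma_w(S)\|\hU\|_1$.

(b) Let $\Theta$ attain the margin. Suppose $U$ is a minimizer for $X^M$ with all entries below $M-\tau$, and move to $U+t\Theta$ for a small $t>0$. The loss at a contaminated entry falls by exactly $\tau t\Theta_{ij}$. The loss at any other entry rises by at most $\tau t\Theta_{ij}$, and the penalty rises by at most $\lambda tP_w(\Theta)$. Hence
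\[
\cL(U+t\Theta,X^M)\le\cL(U,X^M)+t\tau\Gamma_w(S).
\]
This is impossible if $\Gamma_w(S)<0$. If $\Gamma_w(S)=0$, then $U+t\Theta$ is a minimizer with a larger sum of entries. A minimizer with the largest sum of entries exists by compactness, and it must therefore have an entry of at least $M-\tau$. \qed

\section{Proof of Theorem \ref{thm:collapse}}\label{app:collapse}

Assume (ii), and let $U$ have two distinct rows. Let every row of $U^0$ be the same coordinate-wise median of the rows of $U$. With $A_{jt}=\{i:U_{ij}>t\}$,
\[
\|U-U^0\|_1=\sum_j\int_{-\infty}^\infty\min(|A_{jt}|,n-|A_{jt}|)\,dt<\frac\lambda\tau P_w(U).
\]
The inequality follows from \eqref{eq:coarea} and (ii), applied to $A_{jt}$ or its complement. It is strict because, for some $j$, the set $A_{jt}$ is nonempty and proper on an interval of $t$. The loss is $\tau$-Lipschitz, so $\cL(U^0,X)<\cL(U,X)$. This proves (i).

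Now assume (i), and suppose $\kappa\cut(A)\le|A|$ with $1\le|A|\le n/2$. Let $X$ equal $3\tau$ on the rows in $A$ and zero elsewhere. The number $u=\tau|A|/(n-|A|)\le\tau$ solves $|A|\psi(3\tau-u)+(n-|A|)\psi(-u)=0$. So the matrix with all entries $u$ is optimal among matrices with identical rows, and by (i) it is a minimizer. Adding $\tau$ to its entries in the rows of $A$ changes the objective by $\tau^2p\{\kappa\cut(A)-|A|\}\le0$. This gives a minimizer with two distinct rows, a contradiction.

For uniform weights, \eqref{eq:old} gives $\kappa\cut(A)\ge\kappa|A|\lceil n/2\rceil>|A|$ whenever $1\le|A|\le n/2$. This is (ii).

Finally, $\eps^*\ge1/2$ is equivalent to the condition in \eqref{eq:equiv} with $m=\lceil n/2\rceil-1$. For odd $n$, that condition restricted to $|A|\le m$ is (ii). For $|A|>m$ it follows from (ii), since $|A|+\kappa\cut(A)\ge n>2m$. For even $n$, the condition gives $\kappa\cut(A)>|A|$ when $1\le|A|<n/2$, and $\kappa\cut(A)>n/2-2$ when $|A|=n/2$. Multiplying $\kappa$ by $n/(n-4)$ yields (ii). \qed

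\section{Proof of Proposition \ref{prop:knn}}\label{app:knn}

Put $h=k+1$ and $m_0=\max(1,\lceil h-1/\kappa\rceil)\le h$. Contaminate a set $I$ of $m_0$ rows, and consider $X^M$ for large $M$. There are at least $h$ clean rows, so these choose only clean neighbors. Each row in $I$ chooses exactly $h-m_0$ clean neighbors. Thus $\kappa\cut(I)=\kappa m_0(h-m_0)\le m_0$, which gives $G(S)\le0$. By Lemma~\ref{lem:margin}(b), the estimator breaks down.

Next let $1\le m<m_0$, so that $\kappa(h-m)>1$. Suppose a sequence of matrices with $m$ replaced rows has minimizers whose norms tend to infinity. Along a subsequence, the graph is constant, and each row either stays bounded or tends to infinity in norm. Let $I$ index the rows of the second kind, so $|I|\le m$. Eventually the rows outside $I$ choose only neighbors outside $I$. These rows are bounded, so by Lemma~\ref{lem:margin}(a) the pattern of the rows in $I$ has nonpositive margin. By \eqref{eq:levels}, some nonempty $A$ satisfies
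\[
\kappa\cut(A)\le b-a,\qquad\text{where } b=|A\cap I|,\quad a=|A\setminus I| .
\]
In particular, $a\le b$ and $1\le b\le m$. Each row in $A\setminus I$ chooses at least $h-a$ neighbors outside $A$. Each row in $A\cap I$ chooses at least $(h-a-b)_+$. Therefore
\[
\cut(A)\ge a(h-a)+b(h-a-b)_+\ge b(h-b).
\]
In the last step, the difference between the two sides is $a(h-a-b)$ if $a+b\le h$, and $(b-a)(a+b-h)$ otherwise. Hence $\kappa\cut(A)\ge\kappa b(h-m)>b$, a contradiction.

For the kernel weights, contaminate the first row only. At $X^M$ we have $\cut(\{1\})\to0$ as $M\to\infty$. So $G(S)<0$ eventually, and Lemma~\ref{lem:margin}(b) applies. \qed

\section{Proof of Theorem \ref{thm:entry} (upper bound part)}\label{app:upper}

We work on the event \eqref{eq:e1}--\eqref{eq:e3}. If $\eps>1/2$, the matrix of ones has $G\le np(1-2\eps+2\delta)$, which is eventually negative.

Suppose $\eps>\gamma^2/(2+\gamma^2)$ and $\kappa\bar d\le\gamma$. By \eqref{eq:e2}, $\|S_i-S_{i'}\|_2\le\omega\sqrt p$. Since $\sum_{i<i'}w_{ii'}=n\bar d/2$,
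\[
\frac{G(S)}{np}\le\frac{\gamma\omega}2-\eps+\delta\longrightarrow\gamma\sqrt{\frac{\eps(1-\eps)}2}-\eps<0 .
\]

Suppose $\eps>\gamma^2$ and $\kappa d_i\le\gamma$ for some $i$. Let $\Theta$ agree with $S$ in row $i$ and vanish elsewhere. It has $N\ge p(\eps-\delta)$ ones, so $G(\Theta)\le\gamma\sqrt{pN}-N$, which is eventually negative. \qed

\section{Proof of Theorem \ref{thm:recovery}}\label{app:recovery}

Let $U$ be a minimizer. Let $u_a$ be the average of its rows in $C_a$, and put $\bar U_i=u_a$ and $g_i=\psi(\tX_i-u_a)$ for $i\in C_a$.

We first show that $U=\bar U$. Let $i,i'\in C_a$. A coordinate of $g_i-g_{i'}$ has size at most $2\beta\tau$ if it is clean in both rows, and at most $2\tau$ otherwise. By \eqref{eq:rec},
\[
\|g_i-g_{i'}\|_2\le2\tau\sqrt{(\beta^2+s)p}<\lambda n_a .
\]
By Jensen's inequality, the between-cluster penalty of $\bar U$ is at most that of $U$. Convexity of the loss then gives
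\begin{align*}
\cL(U,\tX)-\cL(\bar U,\tX)
&\ge\sum_a\Big\{\lambda\sum_{i<i'\in C_a}\|U_i-U_{i'}\|_2-\sum_{i\in C_a}\langle g_i,U_i-u_a\rangle\Big\}\\
&=\sum_a\sum_{i<i'\in C_a}\Big\{\lambda\|U_i-U_{i'}\|_2-\frac1{n_a}\langle g_i-g_{i'},U_i-U_{i'}\rangle\Big\}.
\end{align*}
The last sum is positive unless $U=\bar U$. So $U=\bar U$.

We next show that the $u_a$ are distinct. Put $\Psi_a=\sum_{i\in C_a}g_i$. Shifting $u_a$ by $z$ changes the penalty by at most $\lambda\eta n_a(n-n_a)\|z\|_2$, so optimality gives
\[
\|\Psi_a\|_2\le\lambda\eta n_a(n-n_a).
\]
Suppose $u_a=u_{a'}$ with $a\ne a'$, and consider a coordinate $j$ in which $\mu_a$ and $\mu_{a'}$ differ by at least $3\tau$. The common value $u_{aj}$ is at distance at least $3\tau/2$ from one of the two centroids. All clean entries of that cluster then have the same score, either $\tau$ or $-\tau$. Hence
\[
\max\big(|\Psi_{aj}|/n_a,\ |\Psi_{a'j}|/n_{a'}\big)\ge(1-2\bar\eps)\tau .
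\]
Summing squares over these coordinates gives $(1-2\bar\eps)^2\tau^2qp\le2\lambda^2\eta^2(n-n_{\min})^2$. This contradicts \eqref{eq:rec} when $K\ge3$.

When $K=2$, a common shift of $u_1$ and $u_2$ leaves the penalty unchanged, so $\Psi_1=-\Psi_2$. Then $|\Psi_{1j}|\ge(1-2\bar\eps)\tau n_{\min}$ in at least $qp$ coordinates, while $\|\Psi_1\|_2\le\lambda\eta n_{\min}(n-n_{\min})$. This again contradicts \eqref{eq:rec}. \qed

\section{Proof of Theorem \ref{thm:half}}\label{app:half}

(a) The weights always lie in $\cW_\eta$ and have $d_{\min}\ge\alpha n-1$. Since $\kappa=3/(\alpha n)$, we have $\kappa d_{\min}\ge2$ for large $n$. Theorem~\ref{thm:entry}(a) applies with $\gamma=2$.

(b) Put $\bar\eps=(\eps_0+1/2)/2$ and $\Delta^{ab}_j=\min(|\mu_{aj}-\mu_{bj}|/\tau,1)$. Note that $K\le1/\alpha$, and that $\rho(\mu_a,\mu_b)=p^{-1}\sum_j\Delta^{ab}_j\ge q\ge25\beta$ for $a\ne b$. By Hoeffding's inequality, a union bound and \eqref{eq:regime}, the following hold with probability tending to one:
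\begin{enumerate}
\item[(E1)] for every $r$-set $T$ of rows, at most $\beta p$ columns have a contaminated majority in $T$;
\item[(E2)] $p^{-1}\sum_j(1-2S_{ij})\Delta_j^{ab}\ge(1-2\eps_0)q-\beta=24\beta$ for all $i$ and all $a\ne b$;
\item[(E3)] every column of $S$ has at most $\bar\eps n_a$ ones in each $C_a$.
\end{enumerate}
Fix such an $S$ and any $\tX\in\cP_S(X)$.

If $T\subseteq C_a$, then $c_T$ is within $\beta\tau$ of $\mu_a$ in every column with a clean majority. So $\rho(c_T,\mu_a)\le2\beta$ by (E1). Any $r\lceil1/\alpha\rceil$ rows of one cluster are therefore coherent, and for large $n$ every centroid has a candidate within $2\beta$. Conversely, every coherent set contains $r$ rows of one cluster, by the pigeonhole principle. So every candidate is within $6\beta$ of some centroid.

Let $i\in C_a$ and $b\ne a$. By the triangle inequality, a clean coordinate contributes at least $\Delta_j^{ab}-2\beta$ to $p\{\rho(\tX_i,\mu_b)-\rho(\tX_i,\mu_a)\}$. A contaminated coordinate contributes at least $-\Delta_j^{ab}$. By (E2),
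\[
\rho(\tX_i,\mu_b)-\rho(\tX_i,\mu_a)\ge22\beta>6\beta+2\beta .
\]
So a candidate within $6\beta$ of $\mu_b$ cannot be nearest to $\tX_i$, and $\rho(c(i),\mu_a)\le6\beta$. Consequently, $\rho(c(i),c(i'))$ is at most $12\beta$ within clusters and at least $13\beta$ between clusters. Step 3 thus returns the weights of Theorem~\ref{thm:recovery}, and Step 4 keeps them.

It remains to check \eqref{eq:rec} with (E3) and $s=1$. We have $2\sqrt{\beta^2+1}<3\le\kappa n_{\min}$. Also $\kappa\eta n=3\eta/\alpha\to0$, while $(1-2\bar\eps)\sqrt q$ is a positive constant. Hence recovery is exact.

(c) Independently, with probability $1/(2\eps)$, replace each contaminated entry by the corresponding coordinate of the other centroid, and otherwise leave it unchanged. The entries $\tX_{ij}$ are then independent. Each equals $\mu_{1j}$ or $\mu_{2j}$ with equal probability, whatever the partition. \qed

\end{document}
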